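# On close pairs in optimal Mahalanobis matching when controls are scarce

Claude

*Autonomous unpublished manuscript*

**Abstract**

If some propensity scores exceed one-half, pair matching must give some treated units a distant control. This paper asks how many close pairs optimal Mahalanobis matching still forms. With two or more continuous covariates, it forms almost none throughout a region that extends beyond the one where controls are scarce, although many are available at no first-order cost in total distance. Locally, the number of pairs within a caliper $c$ is at most of order $nc$, up to a logarithmic factor, at every scale down to the nearest-neighbor distance. This order is attained. Consequently, a paired randomization test that discards distant pairs after matching has no local power against effects in the region. Applying the caliper before matching restores the power.

## 1 Introduction

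### 1.1 Motivation

Consider an observational study in which each treated unit receives its own control so as to minimize the total Mahalanobis distance [19], and the pairs are analyzed with Fisher's randomization test. Guo and Rothenhäusler [10, 11] showed that inference after such matching loses its robustness to small model errors once the propensity score $e(X)$ can exceed one-half. Sävje [20] traced the inconsistency of matching without replacement to the same cause: where treated units outnumber controls, some must be matched far away. Positive results, including Jin's recent analysis of squared distances [12], require controls to be abundant everywhere; see also [1].

These findings concern averages over the matched sample. An analyst who hopes to keep the good pairs and discard the rest also needs to know what happens to individual pairs. Two answers are conceivable:

1. *Only the surplus is badly matched.* Near a point with $e(x)=0.6$, two of every three treated units get a close control, and the third is sent far away.
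2. *The damage spreads.* Surplus units take the controls of other treated units, who do the same in turn, and few close pairs remain.

The triangle inequality seems to favor the first answer. It implies that a treated unit and a control with identical covariates can always be paired without loss of optimality.

Passing to the population does not settle the matter. For strictly concave costs, optimal transport leaves the mass common to the two groups in place [9], and for squared distances the solution is unique [8]. For the distance itself there can be solutions of both types. The solution selected by entropic regularization has been studied in [7, 2, 16]. Here the selection is made by sampling, and it concerns the common mass, which is absent under the separated supports assumed in [2]. We know of no earlier result on this question.

In this article, we prove that the second answer is correct and quantify how few close pairs remain.

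### 1.2 Outline and overview of results

The first part of the paper describes the optimal pairs.

1) **Location.** There is a deterministic *shortage zone* $U$, which contains the region where $e>0.5$. Outside $U$, almost all pairs are asymptotically exact. Inside $U$, almost none are (Theorem 1). No smoothness is required. In a simple example, 16% of the treated units must be badly matched, but optimal matching badly matches 82%.

2) **Rate.** On balls in the zone where $e$ stays away from one-half, only $O_P\{nc\log^{(d+3)/2}(1/c)\}$ pairs have length at most $c$, for any $c\ge n^{-1/d}$ (Theorem 2). This is sharp up to logarithms.

The second part draws consequences for the paired randomization test. Given the match, the pairs in $U$ carry only $o(n)$ bits of assignment randomness. Trimming the optimal match makes the test robust but removes all local power against effects in $U$. Forming the close pairs first avoids this loss and has the same limiting average distance.

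### 1.3 Setting

The units $(X_i,Y_i,Z_i)$, $i\le n$, are independent and identically distributed, with $X_i\in\mathbb R^d$ and $Z_i\in\{0,1\}$. Put $e(x)=P(Z=1\mid X=x)$. The following conditions hold throughout.

**Assumption 1.**

(a) Continuous covariates. $d\ge2$ is fixed and $X$ has a Lebesgue density $f$.

(b) Enough controls overall. $0<P(Z=1)<0.5$, and $e(X)<1$ almost surely.

(c) Moments. $E|X|^4<\infty$.

(d) No mass at the threshold. $P\{e(X)=0.5\}=0$.

Write $f_1=ef$ and $f_0=(1-e)f$. Optimal matching chooses distinct controls $m(i)$ to minimize $\sum_{Z_i=1}D_i$, where
$$D_i=\{(X_i-X_{m(i)})^\top\hat\Sigma^{-1}(X_i-X_{m(i)})\}^{1/2}$$
and $\hat\Sigma$ is the sample covariance of all the covariates. We call $D_i$ the *length* of the pair. The procedure is affine invariant, so we take $\operatorname{Var}(X)=I$. The Euclidean norm $|\cdot|$ is then the population Mahalanobis norm.

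## 2 Asymptotics of the matched pairs

### 2.1 The shortage zone

Let $\gamma_n=n^{-1}\sum_{Z_i=1}\delta_{(X_i,X_{m(i)})}$. The population matching problem and its dual are
$$\min\Big\{\int|x-y|\,d\gamma:\ \gamma\text{ has first marginal }f_1\text{ and second marginal at most }f_0\Big\},\tag{1}$$
$$\max\Big\{\int u\,(f_1-f_0):\ u\ge0\text{ is 1-Lipschitz}\Big\}.\tag{2}$$
The following consequences of duality are standard in character. We record them to define the zone.

**Proposition 1.** *(a) The values of (1) and (2) agree. Almost surely, $n^{-1}\sum D_i$ converges to this value, and $(\gamma_n)$ is tight with every limit point solving (1).*

*(b) Problem (2) has a smallest solution $\phi$. Put $U=\{\phi>0\}$. Every solution of (1) leaves the treated mass outside $U$ in place and has second marginal $f_01_U+f_11_{U^c}$.*

Thus $U$ contains $\{e>0.5\}$ up to a null set, and $P(Z=1,X\in U)=P(Z=0,X\in U)$. The zone reaches into the region where $e<0.5$ until it holds enough controls. It is the counterpart of the set of propensity scores above Sävje's threshold $p^*$ [20].

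### 2.2 The loss of close pairs

Proposition 1 says which controls are used. Our first theorem says which pairs are close.

**Theorem 1.** *Almost surely,*
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\#\{i:Z_i=1,\ X_i\in U,\ D_i\le c\}=0,$$
*while $n^{-1}\#\{i:Z_i=1,\ X_i\notin U,\ D_i>c\}\to0$ for every $c>0$.*

The first conclusion includes the part of $U$ where controls outnumber treated units.

**Example 1.** *(A linear propensity score).* This is a version of [10, Example 2] on a cube. Let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$, let $t(x)$ be the first coordinate divided by $\sqrt3$, and set $e(x)=0.35\{1+t(x)\}$. Controls are scarce where $t>3/7$, and the surplus is $8/49\approx16\%$ of the treated population. Within the cube, the zone is $\{t>-1/7\}$, which holds $40/49\approx82\%$ of the treated population.

The intuition is clearest in the plane, where the segments joining optimal pairs cannot cross. Exporting the surplus requires order $n$ long segments, typically about $1/n$ apart. A treated unit's nearest control is about $n^{-1/2}$ away, so many long segments lie between them. In dimension $d$, long pairs confine their neighbors to tubes of width $n^{-1/(d-1)}$, which is much less than $n^{-1/d}$.

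This picture is incomplete, because the long pairs might travel in bundles and leave corridors for close pairs. The main step of the proof rules this out. The corridors would contain equally many treated and untreated units, whereas a uniform law of large numbers forces the ratio $e:(1-e)$.

### 2.3 The number of pairs within a caliper

Our main result is a quantitative form of Theorem 1 that allows the caliper to shrink as fast as the nearest-neighbor distance.

**Theorem 2.** *Let $B$ be a closed ball and $B'$ the concentric closed ball with twice the radius. Suppose that $f$ is bounded on $B'$ and that, for some $\kappa>0$, one of the following holds:*

*(i) $e\ge0.5+\kappa$ on $B'\cap\{f>0\}$;*

*(ii) $e\le0.5-\kappa$ on $B'\cap\{f>0\}$, and $B'\subset U$.*

*Then for every sequence $c_n\in[n^{-1/d},1/2]$,*
$$\#\{i:Z_i=1,\ X_i,X_{m(i)}\in B,\ D_i\le c_n\}=O_P\big\{nc_n\log^{(d+3)/2}(1/c_n)\big\}.\tag{3}$$

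In particular, at most about $n^{1-1/d}$ pairs in $B$ have the quality of a nearest-neighbor match. Up to logarithms, this is the number of units in a single layer along a hypersurface. The next example shows that such a layer can occur.

**Example 2.** *(The rate is attained).* In Example 1, let $B$ be the ball of radius $1/4$ about the center of the face $\{t=1\}$. Condition (i) holds. There is a constant $a>0$ such that, whenever $n^{-1/d}\log^4n\le c_n\to0$, the count in (3) exceeds $anc_n$ with probability tending to one.

## 3 Consequences for the paired randomization test

### 3.1 The randomness that survives matching

The paired test treats every pair as an independent coin flip. However, only some within-pair relabelings would have produced the same match, and a design-based analysis conditional on the match must be restricted to those [17, 18].

Call a relabeling *compatible* if the observed pairs remain optimal under it. For $S\subset\mathbb R^d$, let $\mathcal Z_n(S)$ be the set of restrictions of compatible relabelings to the pairs with both units in $S$.

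**Proposition 2.** *Almost surely, $\log|\mathcal Z_n(U)|=o(n)$. For $B$ as in Theorem 2,*
$$\log|\mathcal Z_n(B)|=O_P\big(n^{d/(d+1)}\log^{(d+3)/2}n\big).$$

In Example 1, therefore, 82% of the pairs supply a vanishing number of random bits per pair.

### 3.2 Applying the caliper first

Calipers are a classical remedy for poor matches [5], and [11, Remark 3] raises their use for the paired test. Theorem 1 shows that the order of operations matters. Consider the following scheme:

1. Form as many disjoint treated–control pairs of length at most $c_n$ as possible.
2. Apply optimal matching to the remaining units.

**Proposition 3.** *Suppose that $c_n\to0$ and $nc_n^d\to\infty$. Almost surely, the counting measure of the first-stage treated covariates, divided by $n$, converges weakly to $f_0\wedge f_1$. The complete scheme has the same limiting average length and the same limiting distribution of matched controls as optimal matching.*

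The density $f_0\wedge f_1$ is the familiar target of matching weights [15], and no pair matching can retain more mass at vanishing distances. In Example 1, the two designs have the same limiting covariate balance and average length. Yet 84% of the pairs are asymptotically exact in one, and 18% in the other.

### 3.3 Robustness and power

We use the local misspecification model of [10], with a local treatment effect added:
$$Y=\beta_0+\beta^\top X+n^{-1/2}\{g(X)+Z\tau(X)\}+\varepsilon.\tag{4}$$
Here $g$ and $\tau$ are bounded, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$. Regress $Y$ on $(1,X)$ in the full sample. Let $p$ be the two-sided paired randomization p-value for the mean difference of residuals in the retained pairs. For an integrable $w\ge0$ with $\int w>0$, put
$$\pi(w)=P\{|N(\Delta,1)|>z_{1-\alpha/2}\},\qquad \Delta=\frac{\int\tau w}{(2\sigma^2\int w)^{1/2}}.$$

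**Proposition 4.** *Assume (4) and let $c_n\to0$.*

*(a) Retain the optimal pairs with $D_i\le c_n$, and suppose that their number tends to infinity in probability. If $\tau$ vanishes outside $U$, then $P(p<\alpha)\to\alpha$. For general $\tau$, we have $P(p<\alpha)\to\pi(f_11_{U^c})$ if $\int_{U^c}f_1>0$ and $c_n$ decreases slowly enough.*

*(b) Retain the first-stage pairs of Section 3.2, with $nc_n^d\to\infty$. Then $P(p<\alpha)\to\pi(f_0\wedge f_1)$.*

Taking $\tau=0$ shows that both tests keep their level under local nonlinearity, even when propensity scores exceed one-half. Their power differs. Against a constant effect in Example 1, trimming after matching requires $41/9\approx4.6$ times as many observations.

## 4 Discussion

Optimal Mahalanobis matching can keep every exact tie, but in the shortage zone it breaks up almost every near tie. This saves only $o(n)$ in total distance. An analyst who intends to discard distant pairs should therefore impose the caliper during matching.

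We do not know whether the logarithm in (3) is necessary. Theorem 2 gives no rate near the boundary of $U$ or near $\{e=0.5\}$, and we have not treated populations in which the latter set has positive probability. Our results are asymptotic, and discrete covariates would require a separate analysis.

## A Proofs of main results

A norm $\|\cdot\|$ is *admissible* if it comes from an inner product $\langle\cdot,\cdot\rangle$ and $|v|/2\le\|v\|\le2|v|$. Almost surely, the sample Mahalanobis norm is admissible for large $n$. Lengths, unit vectors and the term "1-Lipschitz" refer to $\|\cdot\|$. Neighborhoods and volumes are Euclidean. Constants $C$ may change between lines, but do not depend on $n$, the admissible norm, or the Lipschitz function under consideration.

For a 1-Lipschitz $u$, the segment $(x,y)$ is *tight* if $u(x)-u(y)=\|x-y\|$. Its *direction* is $(x-y)/\|x-y\|$, and its subsegments are tight. A point $z$ is *$r$-interior* with direction $\theta$ if $\|\theta\|=1$ and $(z+r\theta,z-r\theta)$ is tight.

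We will use one elementary fact about a fixed bounded Borel function $g$. Almost surely, for all measures $\nu_n$ dominated by the empirical distribution of $X_1,\dots,X_n$, and along any subsequence,
$$\nu_n\to\nu\text{ weakly}\quad\Longrightarrow\quad\int g\,d\nu_n\to\int g\,d\nu.\tag{5}$$
To see this, approximate $g$ in $L^1(f)$ by bounded continuous functions and apply the strong law to the errors.

### A.1 Technical lemmas

Fix a norm and a sample with at least as many controls as treated units. A *potential* is a maximizer of
$$J(u)=\sum_{Z_i=1}u(X_i)-\sum_{Z_i=0}u(X_i)$$
over nonnegative 1-Lipschitz functions. The first lemma restates classical facts about assignment prices [21, 14].

**Lemma 1.** *(a) A matching is optimal and a nonnegative 1-Lipschitz $u$ is a potential if and only if all pairs are tight and $u$ vanishes at all unmatched controls. There is a smallest potential. If some control is unmatched, there is also a largest.*

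*(b) The largest potential remains a potential when one treated unit is added anywhere. The smallest remains a potential when one control is added anywhere.*

*Proof.* (a) The cost of a matching minus $J(u)$ is the sum of the slacks of its pairs and the values of $u$ at its unmatched controls. All these terms are nonnegative. If $\pi_j\ge0$ are optimal dual prices of the controls in the assignment linear program, then $u(x)=\min_j(\pi_j+\|x-X_j\|)$ makes all the terms vanish for an optimal matching. This proves the characterization, which is preserved by pointwise infima and by pointwise finite suprema.

(b) Let $u$ be the largest potential. We must show $J(v)+v(x)\le J(u)+u(x)$ for every feasible $v$. Since $J(v\vee u)+J(v\wedge u)=J(v)+J(u)$, we may assume $v\ge u$.

Let $h(s)$ be the number of treated units minus the number of controls in $\{v-u>s\}$. For $0\le s<t$, the function $\psi=\min\{\max(u,v-s),u+t-s\}$ is feasible, and $J(\psi)-J(u)=\int_s^th$. This is nonpositive. It is negative if $s<(v-u)(x)$, because then $\psi(x)>u(x)$. As $h$ is an integer-valued right-continuous step function, $h(s)\le-1\{s<(v-u)(x)\}$. Integrating over $s\ge0$ proves the claim.

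For the smallest potential, argue symmetrically with $v\le u$ and $\psi=\max\{\min(u,v+s),u-t+s\}$. $\square$

The next lemma is a variant of the regularity of transport rays in [4, Lemma 16].

**Lemma 2.** *Let $u$ be 1-Lipschitz and $\|\theta\|=1$. For $v=t\theta+v_\perp$ with $v_\perp\perp\theta$ and $|t|\le r/2$,*
$$u(z+r\theta)-r+t-\frac{\|v_\perp\|^2}{r}\ \le\ u(z+v)\ \le\ u(z-r\theta)+r+t+\frac{\|v_\perp\|^2}{r}.\tag{6}$$
*If $z$ is $r$-interior with direction $\theta$ and $(x,y)$ is tight with length $\ell\le r/8$, then*
$$\|x-y-\ell\theta\|\le2\min(\|x-z\|,\|y-z\|).\tag{7}$$
*In particular, the direction is unique and $(16/r)$-Lipschitz on the set of $r$-interior points.*

*Proof.* Inequality (6) follows from $\|r\theta\pm v\|\le r\pm t+\|v_\perp\|^2/r$. Let $\Delta$ be the left side of (7) and $H$ the minimum on the right. Note that
$$\Delta^2=2\ell(\ell-\langle\theta,x-y\rangle).\tag{8}$$
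If $H\ge r/8$, then $\Delta\le2\ell\le2H$. Otherwise (6) applies at $x$ and $y$, and gives $\ell-\langle\theta,x-y\rangle\le\{H^2+(H+\Delta)^2\}/r$. Hence $\Delta^2\le(3H^2+2\Delta^2)/4$, which proves (7). For the last claim, apply (7) to $(z',z'-r\theta'/8)$. $\square$

It follows that the long tight segments can be approximated using few bits, uniformly over $u$ and the norm.

**Lemma 3.** *Let $\Lambda\ge1$ and $0<H\le\rho$. Let $W$ be a union of $N$ closed grid cubes of Euclidean diameter $\rho/8$, and put $M=N(\rho/H)^{d-1}$. There is a deterministic collection of at most $e^{CM}$ lists, each containing at most $CM$ affine maps $\lambda:\mathbb R\to\mathbb R^d$ of speed at most $C$, with the following property.*

*For every admissible norm and 1-Lipschitz $u$, one list tracks all tight segments in $W$ with lengths in $[\rho,\Lambda\rho]$. That is, each such segment, with direction $\theta$, can be parametrized as $\zeta(t)=z+t\theta$ on an interval $[a,b]\supset[-\rho/4,\rho/4]$ and assigned to a $\lambda$ in the list, so that*
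$$|\zeta(t)-\lambda(t)|\le C_1H\qquad\text{for }|t|\le2\Lambda\rho.$$
*The constants depend only on $d$ and $\Lambda$.*

*Proof.* The middle half of such a segment has Euclidean length at least $\rho/4$. It therefore meets a face of one of the cubes at a $(\rho/4)$-interior point $z$.

On each face, the direction field of the $(\rho/4)$-interior points is bounded and $(C/\rho)$-Lipschitz by Lemma 2. Extend it coordinatewise to the whole face. By [13], the functions on $[0,1]^{d-1}$ that are bounded by $L$ and $L$-Lipschitz have a uniform $\epsilon$-net of log-cardinality at most $C(d,L)\epsilon^{-(d-1)}$. Thus the field is within $H/\rho$ of a bounded function $\hat\theta$ from a fixed family of log-cardinality $C(\rho/H)^{d-1}$.

List the maps $\lambda(t)=z'+t\hat\theta(z')$, with $z'$ in a fixed $H$-net of the face. Combining the at most $2dN$ faces proves the lemma. $\square$

**Tubes.** Take a list, a number $r\in[H,\rho/4]$, and sets $S_\lambda\subset[-\Lambda\rho,\Lambda\rho]$. Let $I_\lambda^+$ be the smallest closed interval with endpoints in $r\mathbb Z$ that contains $S_\lambda$. Let $I_\lambda^-$ be this interval shortened by $3r$ at each end. Either may be empty. Define $G^\pm$ as the union of the closed $C_1H$-neighborhoods of the segments $\lambda(I_\lambda^\pm)$. Then:

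(T1) If $\zeta$ is assigned to $\lambda$ and $t\in S_\lambda$, then $\zeta(t)\in G^+$.

(T2) If $t\in I_\lambda^-$, then $S_\lambda$ has elements below $t-r$ and above $t+r$.

(T3) We have $\operatorname{vol}(G^+\setminus G^-)\le CMrH^{d-1}$. The pair $(G^+,G^-)$ belongs to a deterministic family of log-cardinality at most $CM\log(\rho/r)$.

### A.2 Proof of Proposition 1

For feasible $u$ and $\gamma$, where $\gamma$ has second marginal $g_0$,
$$\int|x-y|\,d\gamma-\int u(f_1-f_0)=\int\{|x-y|-u(x)+u(y)\}\,d\gamma+\int u(f_0-g_0)\ge0.\tag{9}$$

Almost surely, the empirical second moments are bounded. Hence $(\gamma_n)$ is tight, and the cost converges along any subsequence on which $\gamma_n\to\gamma$. A positive fraction of the controls is unmatched, so any potentials $u_n$ eventually vanish somewhere in a fixed ball. Along a further subsequence they converge locally uniformly to some $u$.

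By Lemma 1, the support of $\gamma$ consists of tight segments for $u$, and $u$ vanishes on the support of $f_0-g_0$. Thus (9) is zero, which proves (a). We note two by-products. Every limit point of potentials solves (2). The argument also applies to subsamples whose normalized counting measures converge to other densities, provided that the control mass is the larger.

The solutions of (2) are exactly the feasible functions with these two support properties, so their infimum $\phi$ is a solution. Now let $\gamma$ be any solution of (1). By (9), $g_0=f_0$ on $U$ and $\gamma$-almost every $(x,y)$ is tight for $\phi$.

If $x\notin U$, tightness gives $|x-y|=-\phi(y)\le0$. If $y\notin U$ and $x\ne y$, then $\phi$ has a minimum at $y$ and increases from it at unit rate, so it is not differentiable there. By Rademacher's theorem, this has $\gamma$-measure zero. Hence $g_0=f_1$ outside $U$. $\square$

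### A.3 Proof of Theorem 1

#### A.3.1 Preparation

Fix an integer $k\ge1$ and a rational $r\in(0,1/(4k))$. Here constants may depend on $k$ but not on $r$. Call a matched pair *long* if it lies in
$$O_k=\{(x,y):x,y\in(-k,k)^d,\ |x-y|>2/k\}.$$
Apply Lemma 3 to a potential of the sample, with $\rho=1/k$, $\Lambda=4k^2\sqrt d$, a fixed $W\supset[-k,k]^d$, and $H=(r^3n)^{-1/(d-1)}$. Then $M\le Cr^3n$.

Let $S_\lambda$ be the union of the parameter intervals of the long pairs assigned to $\lambda$, and form $G^\pm$. Both ends of every long pair lie in $G^+$, and $\operatorname{vol}(G^+\setminus G^-)\le Cr$.

**Lemma 4.** *Fix a Borel function $0\le\psi\le1$. Almost surely, for $j=0,1$ and all large $n$,*
$$\Big|\frac1n\sum_{Z_i=j}\psi(X_i)1_{G^\pm}(X_i)-\int_{G^\pm}\psi f_j\Big|\le Cr.\tag{10}$$
*Moreover, almost surely,*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\gamma_n\{(x,y):|x-y|<\epsilon,\ x\in G^-\text{ or }y\in G^-\}=0.\tag{11}$$

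*Proof.* By (T3), there are at most $\exp(Cr^2n)$ possible sets $G^\pm$. Hoeffding's inequality, a union bound and Borel–Cantelli give (10).

Let $t\in I_\lambda^-$. Every parameter interval contains $[-r,r]$. By (T2), some long pair $\zeta$ assigned to $\lambda$ therefore has $[t-r,t+r]$ in its interval, so $\zeta(t)$ is $r$-interior. Now take a matched pair of length at most $r/8$ with an end in $G^-$. By (7), both ends are within $CH$ of $\lambda([-2\Lambda\rho,2\Lambda\rho])$ for a single $\lambda$.

Fix a list and a number $F$. Call two points *linked* if they lie in $\{f\le F\}$, are within $\epsilon$ of each other, and are within $CH$ of a common such segment. Two independent covariate vectors are linked with probability at most
$$\varpi=CM\cdot FH^{d-1}\cdot F\epsilon H^{d-1}\le\frac{CF^2\epsilon}{r^3n}.$$
The probability that the sample contains $l=\lceil\eta n\rceil$ disjoint linked pairs is at most $(n^2\varpi)^l/l!\le(CF^2\epsilon/r^3\eta)^l$. For small $\epsilon$, this is summable in $n$ even after multiplication by the number $e^{CM}$ of lists. Hence the limit in (11) is at most $\eta+P\{f(X)>F\}$. Let $\eta\downarrow0$ and $F\uparrow\infty$. $\square$

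#### A.3.2 Proof of the Theorem

Work on the almost sure event on which Lemma 4 holds for all $k$, all rational $r$, and a countable uniformly dense set of continuous, compactly supported $0\le\psi\le1$.

Let $\gamma$ be a limit point of $\gamma_n$, with marginal densities $g_1=f_1$ and $g_0$. Let $\nu$ be the density of its restriction to the diagonal. We show that $\nu=0$ on $U$.

Along a further subsequence, $1_{G^+}$ converges weak-$*$ in $L^\infty$ to some $\chi_{k,r}$. Write $x_1=x$ and $x_0=y$. Since $O_k$ is open and long pairs have their ends in $G^+$, (10) gives
$$\int_{O_k}\psi(x_j)\,d\gamma\le\int\psi\chi_{k,r}f_j+Cr.$$
By (11), the mass that approaches the diagonal avoids $G^-$. Applying (10) and the ordinary strong law gives
$$\int\psi\nu\le\int\psi(1-\chi_{k,r})f_j+Cr+\sup_{\operatorname{vol}(S)\le Cr}\int_Sf.$$
Let $r\downarrow0$ and then $k\to\infty$, taking weak-$*$ limits along subsequences. We obtain one function $\chi$ such that, for both $j=0$ and $j=1$,
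$$g_j-\nu\le\chi f_j,\qquad\nu\le(1-\chi)f_j.$$
On $U$ we have $g_j=f_j$, so both inequalities are equalities. Thus
$$(1-\chi)f_1=\nu=(1-\chi)f_0\quad\text{on }U.$$
Assumption 1(d) now forces $\nu=0$ almost everywhere on $U$.

Suppose the first assertion of the theorem failed. Along some subsequence, pairs with vanishing lengths would then put mass bounded away from zero on $\{x\in U\}$. By (5), some limit point would have $\int_U\nu>0$, a contradiction. The second assertion holds because the closed set $\{x\notin U,\ |x-y|\ge c/2\}$ is null for every limit point. $\square$

### A.4 Proof of Theorem 2

The proof has three steps:

1. Section A.4.1 shows that at most points, a potential nearly equals the largest Lipschitz extension of its values outside $B'$.
2. Section A.4.2 deduces, for a fixed norm, that a newly added unit is unlikely to receive a close match.
3. Section A.4.3 passes to $\hat\Sigma$, using the randomness of the unmatched controls.

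Let $R$ be the radius of $B$. Constants may now depend on $B$, $\kappa$ and the population.

#### A.4.1 The defect of a potential

For a 1-Lipschitz $u$, define
$$\tilde u(x)=\inf_{x'\notin\operatorname{int}B'}\{u(x')+\|x-x'\|\},\qquad\delta=\tilde u-u.$$
The function $\tilde u$ is 1-Lipschitz. The *defect* $\delta$ is nonnegative and vanishes outside $\operatorname{int}B'$. For each $x\in B'$, choose a minimizer $x'\in\partial B'$. The *exit segment* $(x,x')$ is tight for $\tilde u$.

**Lemma 5.** *Assume that $f$ is bounded on $B'$ and that (i) holds. There are constants $C_0,C_2,r_0$ such that, for $C_0n^{-1/d}\le r\le r_0$ and*
$$s(r)=C_2\,r^{-1}(nr)^{-2/(d-1)}\log(1/r),$$
*the following holds with probability at least $1-e^{-nr}$. Take any admissible norm and any 1-Lipschitz $u$ for which the treated units in $B'$ can be joined to distinct controls by tight segments. Then*
$$\int_{\{\delta>s(r)\}}f+\frac1n\#\{i:Z_i=0,\ \delta(X_i)>s(r)\}\le Cr\log^2(1/r).$$

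*Proof.* Write $E_s=\{\delta>s\}$, and let $N_j(S)$ count the units of arm $j$ in $S$. If $(x,y)$ is tight for $u$, then $\delta(y)\ge\delta(x)$. Therefore
$$N_1(E_s)\le N_0(E_s)\qquad\text{for }s\ge0.\tag{12}$$
Treated units are in the majority in $B'$, so (12) will force $E_s$ to shrink rapidly.

Put $H=(nr)^{-1/(d-1)}$ and $\varrho=r\log^2(1/r)$. Taking $C_0$ large makes $H/r$ as small as we wish. Exit segments shorter than $4r$ start in the layer $L$ of points within $8r$ of $\partial B'$. Sort the others by their lengths into $O(\log(1/r))$ classes $[\rho,2\rho)$, with $\rho=4r,8r,\dots$.

The segments in one class lie within $4\rho$ of $\partial B'$. Lemma 3 therefore applies to $\tilde u$ with $\Lambda=2$ and $N\le C\rho^{-(d-1)}$, so that $M\le Cnr$. For $s\ge0$, let $S_\lambda$ consist of the upper parameters $b$ of the exit segments that start in $E_s$ and are assigned to $\lambda$. Let $G_s^\pm$ be the unions of the resulting tubes over all classes. Then
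$$E_s\subset G_s^+\cup L,\qquad\operatorname{vol}\{(G_s^+\cup L)\setminus G_s^-\}\le C\varrho.\tag{13}$$

We claim that, for $\eta=CH^2/r$ with $C$ large enough,
$$G_s^-\subset E_{s-\eta}.\tag{14}$$
Let $z$ be within $C_1H$ of $\lambda(t)$, where $t\in I_\lambda^-$. By (T2), one segment assigned to $\lambda$ starts at a point $z_1\in E_s$ with parameter $b_1<t-r$. Another, $\zeta$, has upper parameter above $t+r$; let $\theta$ be its direction.

Both $\zeta(b_1)$ and $\zeta(t)$ are $r$-interior for $\tilde u$. They lie within $CH$ of $z_1$ and $z$, respectively. The component of $z-z_1$ along $\theta$ is at least $r/2$, and its orthogonal component is at most $CH$. Thus (6) gives
$$\tilde u(z)-\tilde u(z_1)\ge\langle\theta,z-z_1\rangle-CH^2/r\ge\|z-z_1\|-\eta.$$
Since $u$ is 1-Lipschitz, $\delta(z)\ge\delta(z_1)-\eta$. This proves (14).

By (T3), the sets $G_s^-\cap B'$ and $(G_s^+\cup L)\cap B'$ belong to a deterministic family of log-cardinality at most $Cn\varrho$, whatever $s$, $u$ and the norm. By Bernstein's inequality, with probability at least $1-e^{-nr}$ every set $G$ in the family satisfies
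$$\Big|\frac{N_j(G)}n-\int_Gf_j\Big|\le\kappa\int_Gf_j+C\varrho,\qquad j=0,1.$$
Put $\mu(s)=\int_{E_s}f$. For $s\ge\eta$, (13) and (14) then give
$$N_0(E_s)/n\le(1+\kappa)(\tfrac12-\kappa)\,\mu(s-\eta)+C\varrho,\tag{15}$$
$$N_1(E_s)/n\ge N_1(G_{s+\eta}^-)/n\ge(1-\kappa)(\tfrac12+\kappa)\,\mu(s+\eta)-C\varrho.$$
Together with (12), these yield $\mu(s+\eta)\le\vartheta\mu(s-\eta)+C\varrho$ for some $\vartheta=\vartheta(\kappa)<1$. After $C\log(1/r)$ iterations, $\mu\le C\varrho$. One more use of (15) bounds the number of controls. $\square$

#### A.4.2 A fixed norm

Let $A$ be a matrix for which $(v^\top A^{-1}v)^{1/2}$ is an admissible norm. Let $K_A$ count the optimal pairs for this norm that have both ends in $B$ and length less than $c$. In case (ii), multiply the count by the indicator that the smallest potential is positive on $B'$. Set $K_A=0$ if no matching exists.

**Lemma 6.** *After decreasing $r_0$ if necessary, for $2C_0n^{-1/d}\le c\le r_0$,*
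$$\sup_AEK_A\le Cnc\log^{(d+3)/2}(1/c).$$

*Proof.* Take $r_0\le R/16$, so that exit segments from $B$ have length at least $8c$. Consider case (i) first, and condition on units $2,\dots,n$. Except with probability $O(c)$, they contain more controls than treated units and satisfy Lemma 5 for every $r=2^kc\le r_0$. Let $s_k$ be the corresponding thresholds and $u$ their largest potential.

By Lemma 1, if unit 1 is treated, its pair is tight for $u$. Let $V$ be the set of $x\in B$ that are joined to some control $y\in B$ by a $u$-tight segment of length $\ell\le c$. This set does not depend on unit 1. By exchangeability, it suffices to prove
$$\int_Vf\le Cc\log^{(d+3)/2}(1/c).\tag{16}$$

*Controls with small defect.* Let $\theta$ be the exit direction of $y$, and put $\Delta=\|x-y-\ell\theta\|$. Applying (6) to $\tilde u$ with $r=8c$ gives
$$u(y)+\ell=u(x)\le\tilde u(y)+\langle\theta,x-y\rangle+\Delta^2/(8c).$$
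By (8),
$$\Delta^2\le\tfrac83\,c\,\delta(y).\tag{17}$$
So the points $x$ served by $y$ lie in a cylinder of volume at most $Cc^{(d+1)/2}\delta(y)^{(d-1)/2}$. If $\delta(y)\le2s_k$, this volume is at most
$$Cn^{-1}2^{-k(d+1)/2}\log^{(d-1)/2}(1/c).$$
By Lemma 5, at most $Cn2^kc\log^2(1/c)$ controls have $2s_{k+1}<\delta(y)\le2s_k$. Since $d\ge2$, the sum over $k$ is bounded by the right side of (16). For the last index, $2^kc>r_0/2$, so the trivial bound of $n$ controls suffices. This accounts for all controls with $\delta(y)\le2s_0$.

*Controls with large defect.* Now let $\theta$ be the exit direction of $x$, and define $\Delta$ using this direction. Call $x$ *regular* if $(x+8c\theta,x)$ is tight for $\tilde u$ and $\delta(x+8c\theta)\le s_0$. For regular $x$, (6) gives
$$u(y)\ge\tilde u(x)-s_0+\langle\theta,y-x\rangle-\frac{\Delta^2}{8c},\qquad\tilde u(y)\le\tilde u(x)+\langle\theta,y-x\rangle+\frac{\Delta^2}{8c}.$$
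Since $u(y)\le\tilde u(x)-\ell$, the first inequality and (8) imply $\Delta^2\le\frac83cs_0$. Subtracting the two inequalities then gives $\delta(y)\le2s_0$. Thus the regular points of $V$ have already been counted.

Points with $\delta(x)>s_0$ have mass at most $Cc\log^2(1/c)$ by Lemma 5. It remains to consider irregular points with $\delta(x)\le s_0$.

The exit segment of any $x\in B$ crosses the concentric sphere of radius $3R/2$ at a point $z$ that is $(R/4)$-interior for $\tilde u$. Hence $x=z+t\theta(z)$ with $0\le t\le5R$. Let $T(z)$ be the largest $t'\in[0,6R]$ for which $(z+t'\theta(z),z)$ is tight for $\tilde u$ and $\delta(z+t'\theta(z))\le s_0$.

The defect is nondecreasing in $t'$ along such a segment. So the remaining points satisfy $T(z)-8c\le t\le T(z)$. By Lemma 2, the map $(z,t)\mapsto z+t\theta(z)$ is Lipschitz with constant $C$. These points therefore have volume at most $Cc$, which proves (16).

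In case (ii), let unit 1 be a control, and let $w$ be the smallest potential of the other units. By Lemma 1, $w$ is a potential of the full sample. If $K_A>0$, then $w>0$ on $B'$, so all controls in $B'$ are matched in the reduced sample. The argument above now applies with the two arms exchanged and $u=-w$. $\square$

#### A.4.3 Proof of the Theorem

First, for $n\ge2d+2$ the optimal matching is almost surely unique, both for fixed $A$ and for $A=\hat\Sigma$. Given the treatments, the cost difference between two matchings $m\ne m'$ is real-analytic on the set of configurations of distinct points not contained in a hyperplane. This set is connected, because its complement is algebraic of codimension at least two. The difference is not identically zero, as is seen by sending each treated $X_i$ to $X_{m(i)}$. Its zero set is therefore null.

Let $T=\sum_i(X_i,X_iX_i^\top)$, viewed in $\mathbb R^{d'}$ with $d'=d(d+3)/2$. Then $\hat\Sigma=A(T)$ for a continuous function $A(\cdot)$.

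Choose a bounded set $S$ on which $f$ is bounded and for which $\int_Sf_0>\int f_1$. For some $\omega>0$, the event $\mathcal E$ that the controls in $S$ outnumber all treated units by at least $\omega n$ has probability tending to one. We claim that, for large $n$, any fixed admissible $A$ and any Borel $Q\subset\mathbb R^{d'}$,
$$E[K_A1_{\mathcal E}1\{T\in Q\}]\le Cn^{-d'/2}\operatorname{vol}(Q)\,(EK_A+1).\tag{18}$$

Let $\mathcal I$ index the controls in $S$ that are unmatched under $A$. On $\mathcal E$, $|\mathcal I|\ge\omega n$. Fix an index set $I$ of size $l\ge\omega n$ and condition on the units outside $I$. The event $\mathcal I=I$ is possible only if those units have an optimal matching that uses all their controls in $S$. In that case, let $w$ be their smallest potential and put $S_0=S\cap\{w=0\}$.

By Lemma 1 and uniqueness, $\mathcal I=I$ holds exactly when all units in $I$ are controls in $S_0$, up to a null event. Its conditional probability is $v^l$, where $v=\int_{S_0}f_0$. On this event, $w$ is also the smallest potential of the full sample, so $K_A$ is determined by the units outside $I$.

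Fix a small constant $v_0>0$, and enlarge $S_0$ within $S$ to have $f_0$-mass $v\vee v_0$. The law of a control conditioned to lie in the enlarged set is at most $C$ times the standard normal law. For $d+2$ standard normal vectors, $\sum(X_i,X_iX_i^\top)$ has a bounded density: it is a volume-preserving transform of a normal vector and an independent Wishart matrix with $d+1$ degrees of freedom.

By [3], a sum of $b$ independent vectors in $\mathbb R^{d'}$ with densities at most $L$ has density at most $C(d')Lb^{-d'/2}$. Grouping $I$ into blocks of size $d+2$, we find that the conditional probability of $\{\mathcal I=I,\ T\in Q\}$ is at most
$$Cn^{-d'/2}\operatorname{vol}(Q)\,(v^l+v_0^{\omega n}).$$
Multiply by the value of $K_A$ on $\{\mathcal I=I\}$, take expectations and sum over $I$. Apart from the common prefactor, the first term contributes at most $EK_A$. The second contributes at most $n2^nv_0^{\omega n}$, which is at most one for small $v_0$. This proves (18).

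By uniqueness, the matching is almost surely constant for $A$ near $\hat\Sigma$. Also, a limit of potentials is a potential. Hence $A\mapsto K_A$ is almost surely lower semicontinuous at $\hat\Sigma$.

Cover the ball of radius $L\sqrt n$ about $ET$ by disjoint grid cubes $Q$. Apply (18) to each, with $A(\cdot)$ evaluated at its center; these matrices are admissible for large $n$. Let the mesh tend to zero. Fatou's lemma gives
$$E\big[K_{\hat\Sigma}1_{\mathcal E}1\{|T-ET|\le L\sqrt n\}\big]\le CL^{d'}\big(\sup_AEK_A+1\big).$$
Since $T-ET=O_P(\sqrt n)$, Markov's inequality yields $K_{\hat\Sigma}=O_P(\sup_AEK_A+1)$.

Now use Lemma 6 with $c=(2C_0+2)c_n$. If this exceeds $r_0$, then (3) is trivial. Finally, in case (ii), every limit point of potentials is at least $\phi$, which is positive on the compact set $B'$. The indicator in $K_{\hat\Sigma}$ therefore equals one for all large $n$, almost surely. $\square$

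### A.5 Details for Examples 1 and 2

In Example 1,
$$\int_s^1(2e-1)\,dt=0.35(1-s)(s+1/7).$$
Leave the treated mass with $t\le-1/7$ in place. On each line parallel to the first axis, map the remaining treated mass onto the control mass with $t>-1/7$ by increasing rearrangement. By the display, this moves mass toward smaller $t$ across every level in $(-1/7,1)$.

This plan and $\phi_0=\sqrt3(t+1/7)_+$ make (9) vanish. Moreover, (9) forces every solution of (2) to equal $\phi_0$ on the cube. Direct integration gives the fractions $40/49$ and $8/49$.

For Example 2, let $u$ be the largest potential. By Section A.2, $u\to\phi_0$ uniformly on the cube. Maximality gives $u(x)=\min_{Z_i=0}\{u(X_i)+\|x-X_i\|\}$, so the convergence extends to $B'$. There, $\phi_0$ is positive and affine with gradient $e_1$, the first basis vector. It follows that $\tilde u\to\phi_0$ on $B'$, that exit directions from $B$ tend uniformly to $e_1$, and that all controls in $B'$ are eventually matched.

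Consider the controls $y$ within $1/8$ of the center of $B$ and within $c_n/8$ of the face. With probability tending to one, their number is at least a constant times $nc_n$.

Suppose that such a control belongs to a pair longer than $c_n$. Let $x$ be the point of the matched segment at distance $c_n$ from $y$, and let $\theta$ be the exit direction of $y$. Since $x$ lies in the cube, $e_1^\top(x-y)\le c_n/8$. Thus $\|x-y-c_n\theta\|\ge c_n/2$ for large $n$, and (17) gives $\delta(y)\ge3c_n/32$.

Apply Lemma 5 with $r=c_n/\log^3n$. Then
$$s(r)=C_2r(nr^d)^{-2/(d-1)}\log(1/r)=o(c_n),$$
so at most $Cnr\log^2n=o(nc_n)$ controls have so large a defect. The other controls under consideration belong to pairs counted in (3). $\square$

### A.6 Proof of Proposition 2

Relabeling does not change $\hat\Sigma$. Suppose that two pairs satisfy
$$\|x-x'\|+\|y-y'\|<\|x-y\|+\|x'-y'\|.$$
A compatible relabeling must flip both or neither. Otherwise, pairing $x$ with $x'$ and $y$ with $y'$ would be allowed and cheaper.

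Group the pairs with lengths in $(\ell,2\ell]$ by the grid cubes of Euclidean diameter $\ell/2$ that contain their treated and untreated ends. The pairs in each group flip together. In a fixed ball, summing over $\ell=c,2c,\dots$ gives at most $Cc^{-d}$ groups. Hence $\log_2|\mathcal Z_n(B)|$ is at most $Cc^{-d}$ plus the number of pairs in $B$ of length at most $c$. Theorem 2 with $c=n^{-1/(d+1)}$ proves the second claim.

For the first, apply the same bound to the pairs of $U$ in a large ball, and add the number of units outside the ball. Divide by $n$, apply Theorem 1, and let the ball grow. $\square$

### A.7 Proof of Proposition 3

Partition $\mathbb R^d$ into cubes of Euclidean diameter $c_n/2$. The first stage forms at least $\sum_Q\min\{N_0(Q),N_1(Q)\}$ pairs. Cubic histograms are strongly $L^1$-consistent for every density when the side $h$ satisfies $h\to0$ and $nh^d\to\infty$ [6]. So this sum, divided by $n$, tends to $\int f_0\wedge f_1$.

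Any limit of the first-stage treated measure is dominated by both $f_0$ and $f_1$. It must therefore equal $f_0\wedge f_1$.

The remaining units have limiting densities $(f_1-f_0)_+$ and $(f_0-f_1)_+$. These define the same dual problem (2). By Section A.2, the second-stage cost divided by $n$ tends to the value of (1). The first-stage cost is at most $nc_n$. Thus every limit point of the complete scheme solves (1), and Proposition 1(b) identifies its control marginal. $\square$

### A.8 Proof of Proposition 4

Let $N$ be the number of retained pairs. The residual difference in pair $i$ equals $\xi_i+n^{-1/2}\tau(X_i)+b_i$, where $\xi_i=\varepsilon_i-\varepsilon_{m(i)}$ and
$$b_i=n^{-1/2}\{g(X_i)-g(X_{m(i)})\}-(\hat\beta-\beta)^\top(X_i-X_{m(i)}).$$
We have $\hat\beta-\beta=O_P(n^{-1/2})$, and the pairs are disjoint with lengths at most $c_n$. Approximating $g$ in $L^2(f)$ by Lipschitz functions therefore gives $\sum b_i^2=o_P(1)$.

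Given the covariates and treatments, the $\xi_i$ are independent $N(0,2\sigma^2)$. The sum of residual differences, divided by $(2\sigma^2N)^{1/2}$, is thus a conditionally standard normal variable plus
$$\Delta_n+o_P(1),\qquad\Delta_n=\frac{\sum_i\tau(X_i)}{(2\sigma^2nN)^{1/2}}.$$
Under random sign flips, the terms $n^{-1/2}\tau(X_i)+b_i$ contribute conditional variance $O_P(1/N)$ on this scale. By the Berry–Esseen theorem applied to the signed $\xi_i$, the randomization distribution converges in probability to $N(0,1)$. It remains to find the limit of $\Delta_n$.

In (a), let $N_U$ count the retained pairs with $X_i\in U$. If $\tau$ vanishes outside $U$, then $|\Delta_n|\le C(N_U/n)^{1/2}\to0$ by Theorem 1. For slowly decreasing $c_n$, Theorem 1 also shows that the retained treated units are those outside $U$, with $o_P(n)$ exceptions. This gives $w=f_11_{U^c}$. In (b), Proposition 3 and (5) give $w=f_0\wedge f_1$. $\square$
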